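# Sharp Limits on the Robustness of Deterministic Diffusion Denoising for Plug-and-Play Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion plug-and-play (DPnP), proposed by Xu and Chi, solves an inverse problem by repeatedly sampling the posterior of a Gaussian denoising problem. Its robustness guarantee takes the total variation error of this step as given. We ask how far the guarantee can be strengthened to one that involves only the quality of the learned scores, when the step is carried out by their deterministic sampler, DDS-DDIM.

Let $\varepsilon$ be the score error and $J$ the error in its Jacobian. For a standard Gaussian prior and $\varepsilon\ll\min\{1,J\}$, we construct smooth score estimates for which the error of DDS-DDIM, averaged over its noisy input, is $\Omega(\min\{1,\sqrt{\varepsilon J}\})$. Conversely, if the true scores are Lipschitz and the sampler's ODE is integrated exactly, this error is $O(\sqrt{\varepsilon J}+J\sqrt\varepsilon+\varepsilon)$, with constants independent of the dimension. The geometric mean $\sqrt{\varepsilon J}$ is therefore the exact worst-case rate when $J$ is bounded. We also show that no score accuracy prevents an error of order $J$ at a prescribed input, or of order $J/\sqrt T$ with $T$ steps, when $J\le1$. Finally, on a one-dimensional Gaussian inverse problem, the output of DPnP can stay a constant distance from its target while the score error vanishes in every Hölder norm of order below $1/2$.

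**Keywords:** score-based generative models, plug-and-play, posterior sampling, lower bounds, velocity averaging

## 1 Introduction

Many imaging tasks ask for an unknown $x^\star\in\mathbb R^d$ given noisy and incomplete measurements $y$. With a prior $p^\star$ and a log-likelihood $\mathcal L(\cdot\,;y)$, the Bayesian answer is a sample from the density proportional to $p^\star e^{\mathcal L(\cdot\,;y)}$. When the prior is a diffusion model, it is known only through estimates of its score functions, so a useful sampler must tolerate errors in them.

**Diffusion plug-and-play.** Xu and Chi (2024) alternate a proximal consistency sampler (PCS), which uses only the likelihood, with a denoising diffusion sampler (DDS), which uses only the scores. They give a stochastic denoiser, DDS-DDPM, and a deterministic one, DDS-DDIM. The latter is faster and produces all of their reported quality metrics.

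Their robustness theorem bounds the error of DPnP in terms of the total variation error $\varepsilon_{\sf DDS}$ of a denoiser call, which is left as a black box. For DDS-DDPM, Girsanov's theorem bounds this error by the score error. DDS-DDIM injects no noise along its path, so that argument is unavailable. This leads to the following question.

> *How accurate must the scores be for the deterministic denoiser, and for DPnP built on it, to be accurate in total variation?*

### 1.1 Our contribution

Write $\varepsilon$ and $J$ for the root-mean-square errors of the score and of its Jacobian, as defined in Section 2.3.

- *Lower bounds for the denoiser.* For a standard Gaussian prior and $\varepsilon\ll\min\{1,J\}$, the average error of DDS-DDIM can be of order $\min\{1,\sqrt{\varepsilon J}\}$. This holds even for smooth gradient estimates whose errors are bounded uniformly in space and noise level. Thus the linear rate of DDS-DDPM is out of reach. We also give lower bounds for a prescribed input and for finitely many steps (Theorem 1).

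- *Lower bounds for DPnP.* The same loss appears in the output of DPnP, on a one-dimensional Gaussian problem with an exact PCS and a stationary start. A second construction shows that uniform accuracy in $C^\gamma$ is insufficient for every $\gamma<1/2$ (Theorem 2).

- *A matching upper bound.* For priors with Lipschitz scores and an exactly integrated ODE, we prove a dimension-free upper bound on the average error. It matches the lower bound when $J$ and the Lipschitz constant are bounded (Theorem 3). In particular, the Jacobian error need not be small for the sampler to converge as $\varepsilon\to0$.

For the standard Gaussian prior and $\varepsilon\ll J\le1$, the worst-case errors compare as follows.

| Sampler | Input | Total variation error |
|---|---|---|
| DDS-DDPM, continuous time | average | $O(\varepsilon)$ (known) |
| DDS-DDIM, continuous time | average | $\Theta(\sqrt{\varepsilon J})$ |
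| DDS-DDIM, $T$ steps | average | $\Omega(J/\sqrt T)$, however small $\varepsilon$ is |
| DDS-DDIM, continuous time, $d=1$ | prescribed | $\Omega(J)$, however small $\varepsilon$ is |

For large $J$, our upper and lower bounds differ by a factor of up to $\sqrt J$. We have not closed this gap.

### 1.2 Related works

**Plug-and-play posterior sampling.** The ideal DPnP chain is a split Gibbs sampler (Vono et al., 2019; Bouman and Buzzard, 2023). Our results concern the implementation of its prior step and do not rely on any mixing estimate.

**Score errors in deterministic samplers.** Stochastic samplers need only $L^2$-accurate scores (Chen et al., 2023a). For the probability flow ODE, Li et al. (2024) prove a total variation bound that adds the score error to the Jacobian error, each with a dimension factor. They also show by example that the score error alone is not enough. Theorem 1(ii) is a smooth variant of that example. The additive Jacobian term persists in later analyses such as Liu et al. (2026).

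Chen et al. (2023b) avoid this term by inserting a Langevin corrector. Huang et al. (2024) obtain $O(d^{3/4}\sqrt\varepsilon)$ when the estimate has two bounded derivatives, which forces the Jacobian error to be small by interpolation. Zhou (2026) gives negative results in Wasserstein distance. We are not aware of an earlier bound for DDS-DDIM, upper or lower, in which the two errors multiply.

**Velocity averaging.** Velocity averages of solutions of transport equations gain half a derivative (Golse et al., 1988). Perthame and Souganidis (1998) treat sources that carry a full spatial derivative, as ours does. Our upper bound uses the commutator method of Jabin et al. (2020) and Arsénio and Lerner (2021). We replace their Fourier multiplier by a Hermite multiplier, and the resulting degree-by-degree estimate resembles that of Paternain and Salo (2021). Champagnat and Jabin (2010) and Catellier and Gubinelli (2016) use averaging along trajectories to study rough ODEs.

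**Random kicks and echoes.** Our examples borrow two known mechanisms. One is the entropy production of random diffeomorphisms (Baxendale, 1989). The other is the plasma echo (Gould et al., 1967).

### 1.3 Paper organization and notation

Section 2 describes the sampler, and Section 3 builds the hard score estimates. Section 4 states the results, and Section 5 lists open questions. Proofs are in the appendices.

**Notation.** As in Xu and Chi (2024), $\mathsf{TV}(p,q)=\int|p-q|$. We write $p_t=p^\star*\mathcal N(0,tI_d)$, and $x_+,x_-$ for positive and negative parts. In the theorems and proofs, $c$, $C$ and the constants in $O(\cdot)$ and $\lesssim$ are universal unless stated otherwise.

## 2 The deterministic denoising sampler

### 2.1 DPnP and its guarantee

Fix $\eta>0$. From the current point $x$, ideal DPnP draws

$$z\sim \text{density}\propto e^{\mathcal L(z;y)-|z-x|^2/(2\eta^2)}\quad(\mathsf{PCS}),\qquad x'\sim p^\star(x'\mid z)\propto p^\star(x')\,e^{-|x'-z|^2/(2\eta^2)}\quad(\mathsf{DDS}).$$

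Let $\pi_\eta\propto p^\star\cdot\big(e^{\mathcal L}*\mathcal N(0,\eta^2I_d)\big)$ and $\mu_\eta\propto p_{\eta^2}e^{\mathcal L}$. The first step maps $\pi_\eta$ to $\mu_\eta$, and the second maps $\mu_\eta$ back to $\pi_\eta$. Theorem 2 of Xu and Chi (2024) bounds the distance to $\pi_\eta$ after $K$ inexact iterations by a mixing term plus a term of order $K(\varepsilon_{\sf DDS}+\varepsilon_{\sf PCS})$.

### 2.2 A phase-space form of DDS-DDIM

For $r\in[0,\eta]$, put $\rho_r=p_{\eta^2-r^2}$ and $s_r=\nabla\log\rho_r$. Let $\hat s_r=s_r+e_r$ be the score estimate.

**Lemma 1** (Phase-space form). *After a change of variables, continuous-time DDS-DDIM with input $z$ solves*

$$\frac{\mathrm dV_r}{\mathrm dr}=\hat s_r(X_r),\qquad X_r=z+rV_r,\qquad V_0\sim\mathcal N(0,I_d),\tag{1}$$

*and outputs $X_\eta$. Under Assumption 1 below, if $\hat s=s$ and $z\sim\rho_0$, then $(X_r,V_r)$ has law $m_r:=\rho_r\otimes\mathcal N(0,I_d)$ for every $r$.*

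Equivalently, $X'=V+r\hat s(X)$ and $V'=\hat s(X)$. So DDS-DDIM runs the probability flow ODE and a Hamiltonian flow simultaneously. The score estimate sees the position but not the velocity, and our results come from this fact.

For $\eta=1$, the discretization in Algorithm 2 of Xu and Chi (2024), on a grid $r_0<\dots<r_T=1$, becomes

$$V_{j+1}=V_j+h_j\hat s_{r_j}(z+r_jV_j),\qquad h_j=\sqrt{1-r_j^2}\,(\arcsin r_{j+1}-\arcsin r_j),\tag{2}$$

with output $z+V_T$.

### 2.3 Measuring the errors

**Assumption 1.** The density $p^\star$ is positive. The fields $s$ and $\hat s$ are continuous on $[0,\eta]\times\mathbb R^d$ and Lipschitz in $x$, uniformly in $r$. Moreover, $\eta^2\,\mathrm{Lip}(s_r)\le L$ for some $L\ge1$.

The Lipschitz constant of $\hat s$ only makes (1) well posed and does not enter the bounds. The condition on $s$ holds for any distribution supported in a ball of radius $R$ and convolved with $\mathcal N(0,\sigma_0^2I_d)$, as happens under early stopping. In that case one can take $L=\max\{1,\eta^2/\sigma_0^2,\eta^2R^2/\sigma_0^4\}$.

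Define

$$\varepsilon_{\sf sc}^2=\eta\int_0^\eta\mathbb E_{\rho_r}|e_r|^2\,\mathrm dr,\qquad \varepsilon_{\sf Jac}^2=\eta^3\int_0^\eta\mathbb E_{\rho_r}\|\nabla e_r\|_{\rm F}^2\,\mathrm dr.$$

Let $\delta(z)$ be the total variation distance between the output on input $z$ and $p^\star(\cdot\mid z)$. Its average over noisy images is

$$\bar\delta=\mathbb E_{z\sim\rho_0}\,\delta(z).$$

These quantities are invariant under the rescaling $x\mapsto x/\eta$, so **we take $\eta=1$ from now on**. For comparison, Girsanov's theorem and Pinsker's inequality give $\bar\delta\le\sqrt2\,\varepsilon_{\sf sc}$ for continuous-time DDS-DDPM.

## 3 Constructing hard score estimates

### 3.1 Key ingredient: short sinusoidal kicks

Let $p^\star=\mathcal N(0,1)$, so that $s_r(x)=-x/(2-r^2)$ and $L=1$.

1) *Step 1: straightening the exact flow.* Put $\omega_r=r\sqrt{2-r^2}$. With exact scores, the solution of (1) is $X_r=(1-r^2/2)z+\omega_rV_0/\sqrt2$. The exact output is therefore
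$$x^\circ=z/2+V_0/\sqrt2.$$
Set $U=X/\omega_r$ and $\tau=\frac12-\frac{\sqrt{2-r^2}}{2r}$, so that $\mathrm d\tau/\mathrm dr=1/(r\omega_r)$. The range $\tau\in[-1,0]$ corresponds to $r^2\in[\frac15,1]$, where $\omega_r\in[\frac35,1]$.

2) *Step 2: inserting an error.* Given a smooth $\beta(\tau,u)$ that vanishes unless $\tau\in(-1,0)$, set $e_r(x)=r^{-2}\beta(\tau,x/\omega_r)$. Then
$$\frac{\mathrm dU}{\mathrm d\tau}=-z+\beta(\tau,U),\qquad |e|\le5\sup|\beta|,\qquad|\partial_xe|\le10\sup|\partial_u\beta|.\tag{3}$$
For a frequency $k$, define the angle $\alpha=k(U+z\tau)$. It moves only when $\beta\neq0$. It starts at $kx^\circ$ and ends at $k\hat x$, where $\hat x$ is the actual output.

3) *Step 3: choosing the kicks.* Fix a smooth even function $\chi$ supported in $(-\frac12,\frac12)$, with $0\le\chi\le2$ and $\int\chi=1$. For an integer $k$, an amplitude $a\le1$ and phases $\phi_j$, define
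$$\beta_j(\tau,u)=a\,\chi\big(k\tau+j-\tfrac12\big)\sin(ku+\phi_j),\qquad j=1,\dots,k.$$
These kicks occupy disjoint time intervals of length $1/k$.

Let $\kappa(z)=\int\chi(t)\cos(zt)\,\mathrm dt$, and note that $\kappa(z)\ge\frac12$ for $|z|\le1$.

**Lemma 2** (Effect of one kick). *Put $\psi_j=\phi_j+z(j-\frac12)$. Kick $j$ maps $\alpha$ to $\alpha+G(\alpha+\psi_j)$, and the inverse map is $\alpha\mapsto\alpha+\tilde G(\alpha+\psi_j)$. The functions $G,\tilde G$ are $2\pi$-periodic and depend only on $a$ and $z$. Uniformly in $z$,*

$$|G|\le a,\qquad|\log(1+G')|\le a,\qquad\|G-a\kappa\sin\|_{C^2}+\|\tilde G+a\kappa\sin\|_{C^2}\le Ca^2.$$

The intuition for the rate is as follows. A train of $k$ kicks has $\varepsilon\asymp a$ and $J\asymp ak$. With random phases, the log-density along a trajectory performs a random walk of $k$ steps of size $a$. It therefore moves by about $a\sqrt k\asymp\sqrt{\varepsilon J}$.

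### 3.2 Our second construction: an echo

A kick leaves a ripple in the output density whose phase depends on $z$. In DPnP the input is random, so such ripples tend to cancel. To preserve them, we play the same error a second time, at double speed and half the wavelength. With $k=2N$, set

$$\beta^{(1)}=\sum_{j=N+1}^{2N}\beta_j,\qquad\beta(\tau,u)=\beta^{(1)}(\tau,u)+\beta^{(1)}(2\tau,2u).\tag{4}$$

The two passes occupy $[-1,-\frac12]$ and $[-\frac12,-\frac14]$. If $U$ solves (3) during the second pass, then $2U(\tau/2)$ solves it during the first. Hence, if the first pass acts on the angle by a map $\Gamma$, the second acts by $\alpha\mapsto\frac12\Gamma(2\alpha)$, and

$$k\hat x=\tfrac12\,\Gamma\big(2\,\Gamma(kx^\circ)\big).\tag{5}$$

We will show that this composition creates a ripple whose phase, to leading order, does not depend on $z$.

## 4 Theoretical analysis

### 4.1 Lower bounds

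Call $\hat s$ *uniformly $(\varepsilon,J)$-accurate* if it is a smooth gradient field and

$$|e_r(x)|\le\varepsilon,\qquad\|\nabla e_r(x)\|_{\rm op}\le J/\sqrt d\qquad\text{for all }r,x.$$

This implies $\varepsilon_{\sf sc}\le\varepsilon$ and $\varepsilon_{\sf Jac}\le J$.

**Theorem 1** (Limits of DDS-DDIM). *There is a universal $c>0$ with the following property. Let $p^\star=\mathcal N(0,I_d)$ and $\varepsilon,J>0$. In each case below, some uniformly $(\varepsilon,J)$-accurate estimate satisfies the stated bound.*

*(i) (Average input.) If $\varepsilon\le c\min\{1,J\}$, then for the sampler (1),*
$$\bar\delta\ge c\min\{1,\sqrt{\varepsilon J}\}.$$

*(ii) (Prescribed input.) If $d=1$ and $z_0\in\mathbb R$ is given, then for the sampler (1),*
$$\delta(z_0)\ge c\min\{1,J\}.$$

*(iii) (Finitely many steps.) If $J\le\sqrt d$ and a grid is given with $r_0\le\frac18$ and all gaps at most $\frac18$, then for the sampler (2),*
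$$\bar\delta\ge c\min\{1,J/\sqrt T\}.$$

Parts (ii) and (iii) allow arbitrarily small $\varepsilon$. By (ii), score accuracy cannot certify a bound on $\varepsilon_{\sf DDS}$ that holds at every input. By (iii), for 2-Lipschitz estimates, guaranteeing a small average error $\delta_0$ takes $\Omega(d/\delta_0^2)$ steps, whatever the score accuracy.

A large $\varepsilon_{\sf DDS}$ could in principle be harmless for the output of DPnP. The next theorem rules this out.

**Theorem 2** (Limits of DPnP). *Let $d=1$, $p^\star=\mathcal N(0,1)$ and $y=x^\star+\mathcal N(0,\sigma^2)$ with $\sigma\ge1$, and suppose $y=0$ is observed. Run DPnP with $\eta=1$, an exact PCS and the denoiser (1), starting from $\hat x_0\sim\pi_\eta$. There is a universal $c>0$ such that the following hold.*

*(i) If $0<\varepsilon\le c\min\{1,J\}$, some smooth estimate with $\varepsilon_{\sf sc}\le\varepsilon$ and $\varepsilon_{\sf Jac}\le J$ gives*
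$$\mathsf{TV}(p_{\hat x_K},\pi_\eta)\ge c\min\{1,\sqrt{\varepsilon J}\}\qquad\text{for all }K\ge1.$$

*(ii) If $0<\varepsilon\le c$ and $J\ge1/c$, some uniformly $(\varepsilon,J)$-accurate estimate gives*
$$\mathsf{TV}(p_{\hat x_K},\pi_\eta)\ge c\min\{1,\varepsilon J\}\qquad\text{for all }K\ge1.$$

**The example is otherwise benign.** The ideal chain is a Gaussian autoregression with spectral gap at least $\frac12$. It starts at stationarity, and $\eta$ does not exceed the measurement noise level.

**Less than half a derivative is not enough.** Take $J=1/\varepsilon$ in (ii). The spatial $C^\gamma$ norm of $e_r$ is then $O(\varepsilon^{1-2\gamma})$ at every noise level. This tends to zero for each $\gamma<\frac12$, while the error of DPnP stays above $c$.

### 4.2 A matching upper bound

**Theorem 3** (Robustness of DDS-DDIM). *Under Assumption 1, in every dimension, the sampler (1) satisfies*

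$$\bar\delta\ \lesssim\ \sqrt{L\,\varepsilon_{\sf sc}\,\varepsilon_{\sf Jac}}+\varepsilon_{\sf Jac}\sqrt{\varepsilon_{\sf sc}}+L^{3/4}\varepsilon_{\sf sc}.$$

**The exact rate.** Fix $L_0\ge1$ and $J_0$, and let $J\le J_0$ and $\varepsilon\le c\min\{1,J\}$. Consider all priors and estimates with $L\le L_0$, $\varepsilon_{\sf sc}\le\varepsilon$ and $\varepsilon_{\sf Jac}\le J$. Theorems 1(i) and 3 give

$$\sup\bar\delta\asymp\sqrt{\varepsilon J},$$

with constants depending only on $L_0$ and $J_0$.

**Lipschitz estimates.** If $\hat s$ is also $L$-Lipschitz, then $\varepsilon_{\sf Jac}\le2L\sqrt d$, and so $\bar\delta\lesssim L\sqrt{d\,\varepsilon_{\sf sc}}$. This needs no corrector, no second derivative and no Jacobian accuracy. The exponent $\frac12$ is optimal, since Theorem 1(i) with $J=\sqrt d$ gives a lower bound of order $\min\{1,d^{1/4}\sqrt{\varepsilon}\}$.

The average error can replace the black box in the analysis of DPnP.

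**Corollary 1.** *Suppose $\sup\mathcal L(\cdot\,;y)<\infty$, the PCS has error at most $\varepsilon_{\sf PCS}$ at every input, and $p_{\hat x_0}\le M\pi_\eta$. Let $x_K$ be the ideal chain with the same initial law. Then*

$$\mathsf{TV}(p_{\hat x_K},p_{x_K})\le K\varepsilon_{\sf PCS}+KM\,\mathbb E_{\mu_\eta}\delta,\qquad\mathbb E_{\mu_\eta}\delta\le\Lambda_y\,\bar\delta,\qquad\Lambda_y=\frac{\sup e^{\mathcal L}}{\mathbb E_{\rho_0}e^{\mathcal L}}.$$

*If $y$ is drawn as a measurement of a sample from $\rho_0$, then the mean of $\mathbb E_{\mu_\eta}\delta$ over $y$ equals $\bar\delta$.*

The factors $M$ and $\Lambda_y$ can be very large in high dimension. In Theorem 2 they are $1$ and at most $\sqrt3$, so there the corollary is sharp for bounded $K$ and $J$.

## 5 Discussion

For Lipschitz scores and bounded Jacobian error, we have determined the worst-case average error of continuous-time DDS-DDIM. The randomness of its input supplies part, but not all, of the protection that injected noise gives DDS-DDPM. Several questions remain.

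- *Large Jacobian errors.* We do not know whether the term $\varepsilon_{\sf Jac}\sqrt{\varepsilon_{\sf sc}}$ in Theorem 3 can be removed. Doing so would give the rate $d^{1/4}\sqrt\varepsilon$ for Lipschitz estimates.
- *Discretization.* We have no upper bound matching Theorem 1(iii).
- *Trained networks.* Our hard estimates oscillate quickly in both position and noise level, and they move individual samples only slightly. The lower bounds limit what can be proved in total variation. They do not predict visible artifacts.

## A Proofs of the preliminary lemmas

### A.1 Proof of Lemma 1

In this proof $\eta$ is general. Let $\varsigma$ denote the Ornstein–Uhlenbeck time of Xu and Chi (2024). Their sampler runs $\mathrm dZ/\mathrm d\varsigma=-Z-\nabla\log p_{Z_\varsigma}(Z)$ from a standard Gaussian at $\varsigma=\infty$ down to $\varsigma=0$, and outputs $z+Z$.

Put $q=\eta^2+e^{2\varsigma}-1$ and $r=\eta^2/\sqrt q$. Their Lemmas 1 and 2 give

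$$\nabla\log p_{Z_\varsigma}(Z)=-\frac{e^{2\varsigma}}qZ+\frac{\eta^2e^\varsigma}q\,s_r\Big(z+\frac{\eta^2e^\varsigma}qZ\Big),$$

and the sampler replaces $s$ by $\hat s$. With $V=e^\varsigma Z/\sqrt q$, the argument of the score is $z+rV$. The linear terms cancel, leaving

$$\frac{\mathrm dV}{\mathrm d\varsigma}=-\eta^2e^{2\varsigma}q^{-3/2}\,\hat s_r(z+rV)=\frac{\mathrm dr}{\mathrm d\varsigma}\,\hat s_r(z+rV).$$

This is (1). For $\eta=1$, the quantities in their Algorithm 2 are $\bar u=r^2$ and $h(1,\bar u)=-\arcsin r$. By Tweedie's formula the noise estimate is $-\sqrt{1-r^2}\,\hat s_r$. This gives (2).

For the last claim, the heat equation gives $\partial_r\rho_r+\nabla\cdot(\rho_r\,rs_r)=0$. The Hamiltonian field $(v,s_r(x))$ preserves $m_r$. Hence $m_r$ solves the continuity equation of the Lipschitz field

$$W_r(x,v)=\big(v+rs_r(x),\ s_r(x)\big),$$

and is transported by its flow. ∎

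### A.2 Proof of Lemma 2

With $t=k\tau+j-\frac12$, the variable $\vartheta=\alpha+\psi_j$ solves $\dot\vartheta=a\chi(t)\sin(\vartheta-zt)$ on $[-\frac12,\frac12]$. Thus

$$G=a\int\chi(t)\sin(\vartheta_t-zt)\,\mathrm dt,\qquad\log(1+G')=a\int\chi(t)\cos(\vartheta_t-zt)\,\mathrm dt.$$

By Grönwall's inequality, $\vartheta_t$ is within $O(a)$ of the identity in $C^2$, as a function of its initial value. Since $\chi$ is even, $\int\chi(t)\sin(\vartheta-zt)\,\mathrm dt=\kappa(z)\sin\vartheta$. This proves the claims about $G$. Running the equation backwards proves the claim about $\tilde G$. ∎

## B Proofs of the lower bounds

### B.1 Proof of Theorem 1

We use two elementary facts.

**Lemma 3.**

*(a) Let $x^\circ$ have a positive density $q$, let $\Psi$ be an orientation-preserving diffeomorphism, and let $\hat q$ be the density of $\Psi(x^\circ)$. Put $S=\log\det\nabla\Psi(x^\circ)$ and $R=\log q(\Psi(x^\circ))-\log q(x^\circ)$. Then*
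$$\mathsf{TV}(\hat q,q)\ge\mathbb E\min\{1,S_-\}-\mathbb E\min\{1,R_+\}.$$

*(b) Let $S$ be a sum of independent variables, with $\mathbb ES\le0$ and variance $\Sigma^2$. If each summand is within $10\Sigma$ of its mean, then $\mathbb E\min\{1,S_-\}\gtrsim\min\{1,\Sigma\}$.*

*Proof.* (a) At $\Psi(x^\circ)$ we have $q/\hat q=e^{S+R}$. Therefore

$$\mathsf{TV}(\hat q,q)=2\,\mathbb E(1-e^{S+R})_+\ge\mathbb E\min\{1,(S+R)_-\}.$$

Now use $S_-\le(S+R)_-+R_+$.

(b) The variable $Y=S-\mathbb ES$ satisfies $\mathbb EY^4\le103\Sigma^4$. Hölder's inequality gives $\mathbb EY_-=\frac12\mathbb E|Y|\ge\Sigma/21$. By the Paley–Zygmund inequality, $Y_-\ge\Sigma/42$ with probability at least $42^{-2}$. Finally, $S_-\ge Y_-$. ∎

**Proof of (i).** Take $a=\varepsilon/(10\sqrt d)$ and $k=\lfloor J/(2\varepsilon)\rfloor\ge J/(4\varepsilon)$. In coordinate $i$, use $\beta=\sum_{j=1}^k\beta_j$ with independent uniform phases $\phi_{ij}$. The error acts coordinatewise, so it is a gradient field. By (3), the estimate is uniformly $(\varepsilon,J)$-accurate for every choice of phases.

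Fix $z$ and $x^\circ\sim q=\mathcal N(z/2,I_d/2)$. Let $\vartheta_{ij}$ be the argument of $G$ at kick $j$ in coordinate $i$, modulo $2\pi$. The angle before a kick depends only on the phases of earlier kicks. Hence the $\vartheta_{ij}$ are independent and uniform, whatever the values of $z$ and $x^\circ$.

Write $G_i$ for the function $G$ at $z_i$. Then

$$\hat x=x^\circ+h,\qquad h_i=\frac1k\sum_jG_i(\vartheta_{ij}),\qquad S=\sum_{i,j}\log\big(1+G_i'(\vartheta_{ij})\big).$$

In Lemma 3(a), $R=-2\langle x^\circ-z/2,h\rangle-|h|^2$. Given $z$, the vector $h$ is independent of $x^\circ$, and $|h|\le a\sqrt d$. So $\mathbb ER_+\le\sqrt{2d}\,a\le\varepsilon$.

Since $G_i'$ has mean zero, Jensen's inequality gives $\mathbb E[S\mid z]\le0$. If $|z_i|\le1$ and $c$ is small, Lemma 2 shows that each summand in coordinate $i$ has variance $a^2\kappa^2/2+O(a^3)\ge a^2/10$.

Under $\rho_0=\mathcal N(0,2I_d)$ we have $\mathbb P(|z_i|\le1)>\frac12$. So with probability at least $\frac12$, at least half of the coordinates satisfy $|z_i|\le1$. On this event,

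$$\Sigma^2\ge dka^2/20\gtrsim\varepsilon J,$$

and each summand is within $2a\le10\Sigma$ of its mean. Lemma 3 now gives

$$\mathbb E_\phi\,\bar\delta\ge c_1\min\{1,\sqrt{\varepsilon J}\}-\varepsilon$$

for a universal $c_1>0$. The hypothesis implies $\varepsilon\le\sqrt c\,\min\{1,\sqrt{\varepsilon J}\}$, so the last term is absorbed when $c$ is small. Some choice of phases attains at least the mean. ∎

**Proof of (ii).** Let $b=\min\{1,J/20\}$ and

$$\beta(\tau,u)=\frac bk\,\chi\big(\tau+\tfrac12\big)\sin\big(k(u+z_0\tau)\big).$$

By (3), the estimate is uniformly $(\varepsilon,J)$-accurate for large $k$. At input $z_0$, the angle solves $\mathrm d\alpha/\mathrm d\tau=b\chi\sin\alpha$. Thus $\frac{\mathrm d}{\mathrm d\tau}\cos\alpha=-b\chi\sin^2\alpha$, while $|\sin\alpha|$ changes by a factor of at most $e^b\le e$. It follows that

$$\delta(z_0)\ge\mathbb E\cos(kx^\circ)-\mathbb E\cos(k\hat x)\ge be^{-2}\,\mathbb E\sin^2(kx^\circ).$$

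The last expectation tends to $\frac12$ as $k\to\infty$. ∎

**Proof of (iii).** Let $b=J/\sqrt d\le1$ and $e_r(x)_i=(b/k)\sin(kx_i+\phi_i(r))$. Here each $\phi_i$ is smooth and takes independent uniform values at the grid points. The estimate is uniformly $(\varepsilon,J)$-accurate for $k\ge J/\varepsilon$.

We have $h_j=\int_{r_j}^{r_{j+1}}\sqrt{(1-r_j^2)/(1-r^2)}\,\mathrm dr$, and the integrand lies between $1$ and $\sqrt{(1-r_j)/(1-r)}$. Hence

$$r_{j+1}-r_j\le h_j\le2(r_{j+1}-r_j)\le\tfrac14,\qquad\sum_jh_jr_j\ge\tfrac14.$$

For this part, let $x^\circ$ be the output of (2) with exact scores. Given $z$, it has a nondegenerate Gaussian density $q_T$. Differentiating (2) shows that $x^\circ\mapsto\hat x$ is a diffeomorphism with

$$S=\sum_{i,j}\log(1+b_j\cos\vartheta_{ij}),\qquad b_j=\frac{b\,h_jr_j}{1-h_jr_j/(2-r_j^2)}\in\big[b\,h_jr_j,\tfrac13\big].$$

As before, the $\vartheta_{ij}$ are independent and uniform. Each summand has nonpositive mean and variance at least $b_j^2/4$, and is within $3b_j\le6\Sigma$ of its mean. By Cauchy–Schwarz,

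$$\Sigma^2\ge\frac d4\sum_jb_j^2\ge\frac{J^2}{64T}.$$

Also $|\hat x-x^\circ|\le2J/k$, so $R\to0$ as $k\to\infty$. Let $\hat q$ be the density of $\hat x$, and let expectations run over $z$ and the phases. Lemma 3 gives

$$\liminf_k\mathbb E\,\mathsf{TV}(\hat q,q_T)\gtrsim\min\{1,J/\sqrt T\}.$$

Let $q$ be the true posterior. Since $\hat q\to q_T$ weakly, lower semicontinuity and Fatou's lemma give $\liminf_k\mathbb E\,\mathsf{TV}(\hat q,q)\ge\mathbb E\,\mathsf{TV}(q_T,q)$. With the triangle inequality, this yields

$$2\liminf_k\mathbb E\,\mathsf{TV}(\hat q,q)\ge\liminf_k\mathbb E\,\mathsf{TV}(\hat q,q_T).$$

Choose $k$ large and then fix the phases. ∎

### B.2 Proof of Theorem 2

**Step 1: reducing to one call.** Put $w=\sigma^2/(1+\sigma^2)$. The PCS draws $z\sim\mathcal N(wx,w)$, and $\mu_\eta$ is a centered Gaussian of variance at most $2$.

Suppose $|\hat x-x^\circ|\le H$ for every input and seed. Drive the actual chain and the stationary ideal chain with the same Gaussian variables. Since $x^\circ=z/2+V_0/\sqrt2$,

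$$|\hat x_n-x_n|\le\tfrac12|\hat x_{n-1}-x_{n-1}|+H,$$

so the chains stay within $2H$ of each other. The input of every denoiser call therefore has a law within $2H$ of $\mu_\eta$ in total variation. Consequently, for all $K\ge1$,

$$\mathsf{TV}(p_{\hat x_K},\pi_\eta)\ge\big|\mathbb E[\cos(k\hat x)-\cos(kx^\circ)]\big|-2H,\tag{6}$$

where the expectation refers to one call with $z\sim\mu_\eta$.

Given $z$, the angle $kx^\circ$ is Gaussian with variance $k^2/2$. By its Fourier series, its density modulo $2\pi$ is $(1+O(e^{-k^2/4}))/(2\pi)$.

**Step 2: proving (i) with a single late kick.** Take $\beta=\beta_1$ with $\phi_1=0$, $k=\lceil J/\varepsilon\rceil$ and $a=c_2\min\{1,\sqrt{\varepsilon J}\}$. Since $\mathrm dr\le\mathrm d\tau$, (3) gives

$$\varepsilon_{\sf sc}\le10a/\sqrt k\le\varepsilon,\qquad\varepsilon_{\sf Jac}\le20a\sqrt k\le J$$

for small $c_2$. Also $H=a/k$. By Lemma 2,

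$$\mathbb E[\cos(kx^\circ)-\cos(k\hat x)\mid z]=\tfrac a2\,\kappa(z)\cos(z/2)+O(a^2+ae^{-k^2/4}).$$

Moreover, $\mathbb E[\kappa(z)\cos(z/2)]=\int\chi(t)\,\mathbb E\cos\big(z(t+\frac12)\big)\,\mathrm dt\ge e^{-1}$. Choose $c_2$ small, and then $c$ small so that $k\ge1/c$ is large. The right side of (6) is then at least $a/10$.

**Step 3: expanding the first pass of the echo.** Use (4) with independent uniform phases, and suppose $\theta:=a\sqrt N\le1$. Fix $z$, and write $\Gamma(u)=u+h(u)$ and $M=(\Gamma^{-1})'$. We claim that for each fixed $u$, with norms taken over the phases,

$$\|h(u)\|_4\le C\theta,\qquad\Big\|h(u)-a\kappa\sum_j\sin(u+\psi_j)\Big\|_2\le C\theta^2,\tag{7}$$

$$\mathbb EM(u)=1,\qquad\Big\|M(u)-1+a\kappa\sum_j\cos(u+\psi_j)\Big\|_2\le C\theta^2.\tag{8}$$

For (7), number the kicks in the order they are applied. Let $\alpha_0=u$ and $\alpha_j=\alpha_{j-1}+G(\alpha_{j-1}+\psi_j)$. The increments are i.i.d., bounded by $a$, and have mean $\bar G=O(a^2)$. Their law does not depend on $u$. Hence $\|\alpha_j-u\|_4\le C\theta$. The variables

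$$G(\alpha_{j-1}+\psi_j)-\bar G-a\kappa\sin(u+\psi_j)$$

are martingale differences bounded by $a|\alpha_{j-1}-u|+Ca^2$. Their sum has $L^2$ norm $O(\theta^2)$, and $N\bar G=O(\theta^2)$. This proves (7).

For (8), number the kicks in reverse order and let $\tilde\alpha_j$ be the backward orbit of $u$. Then $M(u)=M_N$, where

$$M_0=1,\qquad M_j=M_{j-1}\big(1+\tilde G'(\tilde\alpha_{j-1}+\psi_j)\big).$$

The factors are i.i.d. with mean $1$ and variance $O(a^2)$, so $\|M_j-1\|_2\le C\theta$. As before, $\|\tilde\alpha_j-u\|_2\le C\theta$. The variables $M_j-M_{j-1}+a\kappa\cos(u+\psi_j)$ are martingale differences bounded by

$$Ca\big(|M_{j-1}-1|+|\tilde\alpha_{j-1}-u|+a\big).$$

Summing them proves (8).

**Step 4: computing the echo.** Suppose first that $kx^\circ$ is exactly uniform modulo $2\pi$. Substitute $u=\Gamma(kx^\circ)$ in (5). With $P(u)=\cos\big(u+\frac12h(2u)\big)$, and using $\mathbb EM=1$, we get

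$$\mathbb E\cos(k\hat x)=\frac1{2\pi}\int_0^{2\pi}\Big(\mathbb EP(u)+\mathbb E\big[(P(u)-\cos u)(M(u)-1)\big]\Big)\mathrm du.$$

The first term integrates to zero, because the law of $h(2u)$ does not depend on $u$. For the second, use $P(u)-\cos u=-\frac12h(2u)\sin u+O(h(2u)^2)$ together with (7) and (8). It equals

$$\tfrac12a^2\kappa^2\sin u\sum_j\mathbb E\big[\sin(2u+\psi_j)\cos(u+\psi_j)\big]+O(\theta^3)=\tfrac14\theta^2\kappa^2\sin^2u+O(\theta^3).$$

Now restore the true law of $kx^\circ$ and average over $z\sim\mu_\eta$. Since $\mathbb E\kappa(z)^2\ge\frac18$, some choice of phases satisfies

$$\mathbb E[\cos(k\hat x)-\cos(kx^\circ)]\ge\theta^2/64-C\theta^3-Ce^{-N^2}.\tag{9}$$

**Step 5: choosing the parameters for (ii).** Take $a=\varepsilon/10$ and $N=\lfloor\min\{J/(8\varepsilon),\,c_3/a^2\}\rfloor$. Here $c_3\le1$ is small enough that $C\theta\le1/128$ in (9). By (3), $|e|\le\varepsilon$ and $|\partial_xe|\le80aN\le J$. Also $H\le a$ and $\theta^2\gtrsim\min\{1,\varepsilon J\}$.

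If $\varepsilon\le c$ and $J\ge1/c$, then $Na$ can be made as large as we wish by taking $c$ small. Thus $e^{-N^2}\le a=\theta^2/(Na)$, and both $Ce^{-N^2}$ and $2H$ are small multiples of $\theta^2$. Combining (6) and (9) proves (ii). ∎

## C Proof of the upper bound

### C.1 Reductions and notation

Let $\hat m_r$ be the law of $(X_r,V_r)$ under (1) with $z\sim\rho_0$. Under both $m_1$ and $\hat m_1$, the variable $z=x-v$ has law $\rho_0$. Under $m_1$, the conditional law of $x$ given $z$ is the posterior. Hence

$$\bar\delta=\mathsf{TV}(\hat m_1,m_1).$$

We may assume $0<\varepsilon_{\sf sc}\le1$ and $\varepsilon_{\sf Jac}<\infty$, since otherwise there is nothing to prove. Total variation is lower semicontinuous under weak convergence, which permits two reductions.

- It suffices to bound $\mathsf{TV}(\hat m_{r_1},m_{r_1})$ for each $r_1<1$. On $[0,r_1]$, the true score is smooth.
- We may assume that $e$ is smooth and compactly supported in $x$. Indeed, cut it off at a large radius and then mollify. Along this approximation, the two error norms and every trajectory converge.

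Below, time integrals and suprema are over $[0,r_1]$. Norms and inner products are those of $L^2(m_r)$, and $\nabla=(\nabla_x,\nabla_v)$. Let $\Pi$ denote the Gaussian average over $v$, and let $\mathcal T=\partial_r+W_r\cdot\nabla$. By Lemma 1,

$$\tfrac{\mathrm d}{\mathrm dr}\langle u,f\rangle=\langle\mathcal Tu,f\rangle+\langle u,\mathcal Tf\rangle.\tag{10}$$

Write $\partial_i=\partial_{x_i}$, with adjoint $\partial_i^*=-\partial_i-(s_r)_i$. For a vector field $f$, put $\nabla_x^*f=\sum_i\partial_i^*f_i$. Integration by parts gives

$$\|\nabla_x^*f\|^2=\sum_{i,j}\langle\partial_jf_i,\partial_if_j\rangle-\langle f,(\nabla s_r)f\rangle,$$

and therefore

$$\|\nabla_x^*f\|\le\|\nabla_xf\|+\sqrt L\,\|f\|.\tag{11}$$

### C.2 A dimension-free averaging inequality

**Lemma 4.** *For every smooth, compactly supported $u$ on $[0,r_1]\times\mathbb R^{2d}$,*

$$\int\|\nabla_x\Pi u\|^2\,\mathrm dr\lesssim\sup_r\big(\|\nabla u\|+\sqrt L\|u\|\big)\cdot\Big(L\sup_r\|u\|+\int\|\mathcal Tu\|\,\mathrm dr\Big).\tag{12}$$

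*Proof.* **Step 1: setting up a mixed functional.** Let $\mathsf a_i=\partial_{v_i}$, $\mathsf a_i^*=v_i-\partial_{v_i}$ and $\mathsf N=\sum_i\mathsf a_i^*\mathsf a_i$. Decompose $u=\sum_nu_n$ by Hermite degree in $v$. Then

$$\mathsf Nu_n=nu_n,\qquad u_0=\Pi u,\qquad\sum_i\|\mathsf a_iu_n\|^2=n\|u_n\|^2.$$

The norms of $u_n$ and of its derivatives decay faster than any power of $n$, which justifies the termwise computations below. In this notation,

$$\mathcal T=\partial_r+rs_r\cdot\nabla_x+\sum_j(\mathsf a_j^*\partial_j-\mathsf a_j\partial_j^*).$$

Set $\lambda_n=(n+4)^{-1/2}$ and $A_i=\lambda_{\mathsf N}\mathsf a_i$. Since $n\lambda_{n-1}^2\le1$, the vector $A=(A_i)$ satisfies $\|Af\|\le\|f\|$. Define

$$I(r)=\langle Au,\nabla_xu\rangle,\qquad Q(r)=\sum_i\langle[A_i,\mathcal T]u,\partial_iu\rangle.$$

By (10),

$$I'+Q=\langle A\mathcal Tu,\nabla_xu\rangle+\langle\nabla_x^*Au,\mathcal Tu\rangle-\big\langle Au,(\nabla s_r)(r\nabla_xu+\nabla_vu)\big\rangle.$$

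Apply (11), noting that $A$ commutes with $\nabla_x$. This gives

$$I'+Q\le2\big(\|\nabla u\|+\sqrt L\|u\|\big)\|\mathcal Tu\|+2L\|u\|\|\nabla u\|.\tag{13}$$

**Step 2: computing the commutator.** Put $\nu_n=\lambda_n-\lambda_{n+1}$, with $\nu_{-1}=\nu_{-2}=0$. The operator $\partial_r+rs_r\cdot\nabla_x$ commutes with $A_i$. For the remaining terms,

$$[A_i,\mathsf a_j^*]=\lambda_n\mathbf 1_{i=j}-\nu_{n-1}\mathsf a_j^*\mathsf a_i\ \text{ on degree }n,\qquad[A_i,\mathsf a_j]=\nu_n\mathsf a_i\mathsf a_j\ \text{ on degree }n+2.$$

Writing $w_n=\|\nabla_xu_n\|$, we obtain

$$Q=\sum_n\Big(\lambda_nw_n^2-\nu_{n-1}\sum_{i,j}\langle\mathsf a_i\partial_ju_n,\mathsf a_j\partial_iu_n\rangle-\nu_n\sum_i\langle\mathsf a_i\nabla_x^*\nabla_vu_{n+2},\partial_iu_n\rangle\Big).$$

By Cauchy–Schwarz, the double sum is at most $nw_n^2$. The function $\nabla_x^*\nabla_vu_{n+2}$ has degree $n+1$. So by (11), the last inner sum is at most

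$$\sqrt{(n+1)(n+2)}\;w_n\big(w_{n+2}+\sqrt L\|u_{n+2}\|\big).$$

**Step 3: establishing positivity.** We have $\nu_n\le\frac12(n+4)^{-3/2}$, and in particular $\nu_n\sqrt{(n+1)(n+2)}\le1$. Also

$$\sqrt{(n+1)(n+2)}\,w_nw_{n+2}\le\tfrac{n+1}2w_n^2+\tfrac{n+2}2w_{n+2}^2.$$

Consequently $Q\ge\sum_n\gamma_nw_n^2-\sqrt L\|u\|\|\nabla u\|$, where

$$\gamma_n=\lambda_n-n\nu_{n-1}-\tfrac{n+1}2\nu_n-\tfrac n2\nu_{n-2}\ \ge\ \frac1{(n+4)^{1/2}}-\frac{n+\frac14}{(n+2)^{3/2}}.$$

The AM–GM inequality gives $(n+\frac14)^2(n+4)\le(n+\frac32)^3$, so every $\gamma_n$ is nonnegative. Moreover $\gamma_0\ge\frac13$. Hence

$$Q\ge\tfrac13\|\nabla_x\Pi u\|^2-\sqrt L\|u\|\|\nabla u\|.$$

Insert this into (13), integrate in $r$, and use $|I|\le\|u\|\|\nabla u\|$. ∎

### C.3 Smoothing along the flow

Let $\Delta_r\ge0$ be the self-adjoint operator on $L^2(m_r)$ associated with the closure of the form $\|\nabla f\|^2$ on $C_c^\infty$. Since $m_r$ is a product measure, $\Delta_r$ commutes with $\Pi$. For $\ell>0$, put $\mathcal S_r=(1+\ell^2\Delta_r)^{-1/2}$. The spectral theorem gives

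$$\|\mathcal Sf\|\le\|f\|,\qquad\|\nabla\mathcal Sf\|\le\|f\|/\ell.\tag{14}$$

**Lemma 5.** *Let $g$ be smooth and compactly supported, and let $u=\mathcal Sg$. Then $\|\mathcal Tu-\mathcal S\mathcal Tg\|\le CL\|g\|$ for almost every $r$, and (12) holds for $u$.*

*Proof.* Let $\Phi_r$ be the flow of $W$. Composition with $\Phi_r$ is a unitary map $L^2(m_r)\to L^2(m_0)$ that turns $\mathcal T$ into $\partial_r$. We work in this fixed space, where the form becomes

$$\mathcal E_r(f)=\int|(\nabla\Phi_r)^{-\top}\nabla f|^2\,\mathrm dm_0.$$

Since $\|\nabla W_r\|_{\rm op}\le3L$,

$$|\partial_r\mathcal E_r(f,f')|\le6L\,\mathcal E_r(f)^{1/2}\mathcal E_r(f')^{1/2}.$$

In particular, the forms share a domain $H^1$, and $\mathcal E_r\le e^{6L|r-r'|}\mathcal E_{r'}$.

Put $\mathcal R_\xi(r)=(1+\xi^2+\ell^2\Delta_r)^{-1}$. Then $\ell^2\mathcal E_r(\mathcal R_\xi(r)f)\le\|f\|^2/(1+\xi^2)$. The resolvent identity reads

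$$\big\langle(\mathcal R_\xi(r)-\mathcal R_\xi(r'))f,f'\big\rangle=\ell^2(\mathcal E_{r'}-\mathcal E_r)\big(\mathcal R_\xi(r')f,\ \mathcal R_\xi(r)f'\big).$$

It follows that $\|\mathcal R_\xi(r)-\mathcal R_\xi(r')\|\le CL|r-r'|/(1+\xi^2)$ whenever $|r-r'|\le1/L$. Since $\mathcal S_r=\frac2\pi\int_0^\infty\mathcal R_\xi(r)\,\mathrm d\xi$, the map $r\mapsto\mathcal S_r$ is $CL$-Lipschitz in operator norm. Thus $u$ is a Lipschitz curve in $L^2$, and its derivative obeys the stated bound.

By density, (12) extends to $C^1([0,r_1];H^1)$. Extend $u$ constantly beyond the endpoints and mollify it in $r$ at scale $\zeta$. This does not increase $\sup\|u\|$ or $\int\|\partial_ru\|$, and it increases $\sup\mathcal E_r(u)^{1/2}$ by a factor of at most $e^{3L\zeta}$. The mollified curves converge to $u$ in $L^2([0,r_1];H^1)$. Letting $\zeta\to0$ proves (12) for $u$. ∎

### C.4 Proof of Theorem 3

Write $\varepsilon=\varepsilon_{\sf sc}$, and set

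$$D=\varepsilon_{\sf Jac}+2\sqrt L\,\varepsilon,\qquad\ell=\varepsilon/D\le1/\sqrt L.$$

**Step 1: dualizing.** The actual flow has vector field $W+B$, where $B=(re_r,e_r)$. Fix $g_{r_1}\in C_c^\infty$ with $|g_{r_1}|\le1$, and extend it backwards in time so that it is constant along actual trajectories. Then $g$ is smooth and compactly supported, $|g|\le1$, and $\mathcal Tg=-B\cdot\nabla g$.

Since $\int g_{r_1}\,\mathrm d\hat m_{r_1}=\int g_0\,\mathrm dm_0$, (10) gives

$$\int g_{r_1}\,\mathrm d(\hat m_{r_1}-m_{r_1})=\int\langle B,\nabla g\rangle\,\mathrm dr=\int\langle F,g\rangle\,\mathrm dr,\qquad F=r\nabla_x^*e_r+v\cdot e_r.\tag{15}$$

We have $\|v\cdot e_r\|=\|e_r\|$. By (11), both $\big(\int\|\nabla_x^*e_r\|^2\,\mathrm dr\big)^{1/2}$ and $\int\|F\|\,\mathrm dr$ are at most $D$.

**Step 2: applying the averaging inequality.** Let $u=\mathcal Sg$. For any $f\in L^2(m_r)$, integration by parts, the bound $|g|\le1$ and (14) give

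$$|\langle B\cdot\nabla g,\mathcal Sf\rangle|=|\langle Fg,\mathcal Sf\rangle-\langle gB,\nabla\mathcal Sf\rangle|\le\big(\|F\|+\sqrt2\,\|e_r\|/\ell\big)\|f\|.$$

Hence $\int\|\mathcal S\mathcal Tg\|\,\mathrm dr\lesssim D$. By Lemma 5, $\int\|\mathcal Tu\|\,\mathrm dr\lesssim L+D$. Also $\|u\|\le1$ and $\|\nabla u\|+\sqrt L\|u\|\le2/\ell$. Therefore (12) yields

$$\int\|\nabla_x\Pi u\|^2\,\mathrm dr\lesssim\frac{L+D}\ell.\tag{16}$$

**Step 3: using that the error does not depend on the velocity.** The function $\nabla_x^*e_r$ depends on $x$ alone, so $\langle\nabla_x^*e_r,g\rangle=\langle\nabla_x^*e_r,\Pi g\rangle$. Decompose

$$\Pi g=\Pi u+\big((1+\ell^2\Delta_r)^{1/2}-1\big)\Pi u.$$

Because $\sqrt{1+t^2}-1\le t$ for $t\ge0$, the second term has norm at most $\ell\|\nabla_x\Pi u\|$. Integrating by parts in the first term gives

$$|\langle\nabla_x^*e_r,g\rangle|\le\big(\|e_r\|+\ell\|\nabla_x^*e_r\|\big)\|\nabla_x\Pi u\|.$$

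The factor in parentheses has $L^2(\mathrm dr)$ norm at most $2\varepsilon$. Combine this with (15) and (16), and take the supremum over $g_{r_1}$:

$$\mathsf{TV}(\hat m_{r_1},m_{r_1})\lesssim\varepsilon+\varepsilon\sqrt{(L+D)/\ell}=\varepsilon+\sqrt{\varepsilon D(L+D)}.$$

Substituting the value of $D$ and using $\varepsilon\le1\le L$ proves the theorem. ∎

### C.5 Proof of Corollary 1

Replace the ideal kernels by the actual ones, one at a time, starting from the last. By the data-processing inequality, each replacement costs at most the error of that kernel, averaged over its input law in the ideal chain. For a PCS call, this is at most $\varepsilon_{\sf PCS}$. For a denoiser call, the ideal input law is at most $M\mu_\eta$, so the cost is at most $M\,\mathbb E_{\mu_\eta}\delta$.

The second bound follows from $\mu_\eta\le\Lambda_y\rho_0$. Finally, $\mu_\eta$ is the posterior given $y$ under the prior $\rho_0$, so its average over $y$ in that model is $\rho_0$. ∎
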